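\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\En}{\mathcal{E}_n}
\begin{document}
\begin{center}
\textbf{Third-order and arbitrary-order accuracy of posterior distributions\\ based on the Cressie--Read empirical likelihoods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Turbatu (2017) found that, for orthogonal parameters, the quantiles of a Cressie--Read posterior built on the score have coverage error $O(n^{-1})$ under the parametric posterior. We remove orthogonality and compute the $n^{-1}$ term for every index $\gamma$. It does not depend on the prior. For Owen's likelihood, $\gamma=0$, it vanishes in one-parameter exponential families, and in general it is removed by raising the likelihood to an explicit power $1+2b/n$. The error is then $O(n^{-3/2})$ for quantiles and $O(n^{-2})$ for equal-tailed intervals. Outside a degenerate case, no other $\gamma$ admits such a correction. We also construct larger sets of unbiased estimating equations for which Owen's posterior is within any prescribed power of $1/n$ of the parametric posterior in total variation.
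\end{abstract}

\textbf{1. Introduction.}
Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) allows a prior to be updated through a set of estimating equations. It belongs to the family generated by the divergences of Cressie and Read (1984), and it is the only member whose test statistic is Bartlett correctable (DiCiccio, Hall and Romano, 1991; Baggerly, 1998). DiCiccio, Hall and Romano (1989) compare it with the parametric likelihood. Its Bayesian use and that of its exponentially tilted version go back to Lazar (2003) and Schennach (2005), and Zhong and Ghosh (2016) expand the resulting posteriors. For a scalar mean, Fang and Mukerjee (2006) compute the frequentist coverage of posterior quantiles through order $n^{-1}$, and Chang and Mukerjee (2008) study intervals with correct posterior and frequentist coverage. Mukerjee (2008) obtains frequentist error $O(n^{-3/2})$ for a scalar mean from a particular data-dependent prior, and his conditions also single out Owen's likelihood.

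Turbatu (2017) asks a different question. For a given prior, what probability does the parametric posterior assign to a credible set of the empirical posterior? Her Theorem 4 gives the error $O(n^{-1})$ for every $\gamma$, when the score is the estimating function and the parameters are orthogonal. This is the best rate for that question known to us. We improve it in two ways: first with the score equations themselves, and then, to any order, with additional equations.

The observations $x_1,\dots,x_n$ are independent with density $f_{\theta_0}$ from a family $\{f_\theta:\theta\in\Theta\subset\mathbb R^d\}$. We write $E$ for expectation under $\theta_0$, $\Pn$ for the sample average, $s_\theta=\nabla\log f_\theta$ for the score and $L(\theta)=\prod_i f_\theta(x_i)$. The prior density $\pi$ has support $K$, the point $\hat\theta$ maximizes $L$ on $K$, and $\Pi(d\theta)\propto L(\theta)\pi(\theta)d\theta$ is the parametric posterior. The parameter of interest is $\theta_1$. Our conditions are listed in Appendix A. They ask for more derivatives and moments than Turbatu's, and for identification on a compact $K$, because we bound expectations of exact posterior probabilities, tails included. They require neither orthogonality nor continuous data.

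Section 2 defines the posteriors. Section 3 fixes the notion of accuracy and describes the first-order fluctuation. Section 4 gives the $n^{-1}$ term and the improved rates for the score equations. Section 5 gives accuracy of arbitrary order, and Section 6 contains examples.

\textbf{2. The Cressie--Read posterior distributions.}
Let $\psi(x,\theta)$ be an unbiased estimating function. The weights $w_i(\theta)$ minimize
\[
\frac{2}{\gamma(\gamma+1)}\sum_{i=1}^n\{(nw_i)^{-\gamma}-1\}
\quad\text{subject to}\quad w_i\ge0,\quad \sum_i w_i=1,\quad \sum_i w_i\psi(x_i,\theta)=0 .
\]
The criterion is $-2\sum\log(nw_i)$ for $\gamma=0$ and $2n\sum w_i\log(nw_i)$ for $\gamma=-1$. Put $R_\gamma(\theta)=\prod_i nw_i(\theta)$, with $R_\gamma(\theta)=0$ if there is no minimizer with positive weights. Thus $R_0$ is the maximum of $\prod_i nw_i$ under the constraints.

\textit{Definition 1.} For a $C^\infty$ function $\beta$ on $\Theta$, the empirical posterior is
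\[
\tilde\Pi(d\theta)\propto R_\gamma(\theta)^{1+\beta(\theta)/n}\,\pi(\theta)\,d\theta ,
\]
and $\tilde\theta_1^\alpha$ is its $\alpha$-quantile for $\theta_1$. If the right side cannot be normalized, we let $\tilde\Pi$ be the prior.

The choice $\beta=0$ is the posterior studied by Turbatu. One inequality controls the tails for all $\gamma$.

LEMMA 1. If $R_\gamma(\theta)>0$, then for every vector-valued function $g$,
\[
\Big|\Pn g-\sum_i w_i(\theta)g(x_i)\Big|\le \max_i|g(x_i)|\,\Big\{-\frac2n\log R_\gamma(\theta)\Big\}^{1/2}.
\]

\textit{Proof.} Pinsker's inequality for the uniform weights and $w$ reads $(\sum_i|w_i-1/n|)^2\le-2n^{-1}\sum_i\log(nw_i)$. \hfill$\square$

In Sections 3 and 4 we take $\psi(x,\theta)=s_\theta(x)$, the full score vector. Let $T$ be the lower triangular Cholesky factor of the inverse information, $TT^T=I(\theta_0)^{-1}$, and use $T^{-1}\theta$ as the parameter. This multiplies $\theta_1$ by a positive constant and does not change the weights. In those sections we may therefore assume that $I(\theta_0)$ is the identity.

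Let $s=(s_1,\dots,s_d)^T$ be the score at $\theta_0$. Let $g^\perp$ be the residual of $g\in L^2(f_{\theta_0})$ after projection on the span of $1,s_1,\dots,s_d$. With derivatives taken at $\theta_0$, define
\[
m_{ab}=(\partial_a\partial_bf/f)^\perp,\qquad
e_{ab}=(\partial_a\partial_b\log f)^\perp,\qquad
q_{ab}=(s_as_b)^\perp=m_{ab}-e_{ab}.
\]
The arrays $m$ and $e$ are the mixture and exponential curvatures of the model (Efron, 1975; Amari, 1982). For a symmetric array $g$ write $g[u]=\sum_{a,b}g_{ab}u_au_b$ and
\[
S_g(z)=(z^3+3z)\,E g_{11}^2+z\sum_{a>1}E\big(2g_{11}g_{aa}+4g_{1a}^2\big).
\]
Finally put
\begin{equation}\label{b}
b(\theta_0)=\frac12E(m_{11}e_{11})+\sum_{a>1}E\Big(m_{1a}e_{1a}+\frac12m_{1a}^2\Big).
\end{equation}
The same construction at each point of $\Theta$ defines a function $b$, which is $C^\infty$ by C.1 and C.2. It depends on neither the data nor the prior.

\textbf{3. First order analysis of the coverage under the parametric posterior.}
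Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $z=\Phi^{-1}(\alpha)$.

\textit{Definition 2.} The coverage of the empirical quantile is $\rho_n(\alpha)=\Pi(\theta_1\le\tilde\theta_1^\alpha)$. The quantile is $O(n^{-r})$ accurate if $E\rho_n(\alpha)=\alpha+O(n^{-r})$.

A stronger criterion is the total variation distance $\|\tilde\Pi-\Pi\|=\sup_M|\tilde\Pi(M)-\Pi(M)|$, which bounds $|\rho_n(\alpha)-\alpha|$ for every $\alpha$.

THEOREM 1. Assume C.1--C.4 and use the score equations. For all $\gamma$, $\beta$ and $\alpha$,
\[
\sqrt n\,\{\rho_n(\alpha)-\alpha\}\ \longrightarrow\ N\big(0,\ \tfrac14z^2\phi(z)^2Em_{11}^2\big)\quad\text{in distribution}.
\]
In particular, if $Em_{11}^2>0$, then $\liminf_n\sqrt n\,E\|\tilde\Pi-\Pi\|>0$.

\textit{Proof.} The leading terms of Lemmas 3 and 4 below give $\rho_n(\alpha)-\alpha=\frac12z\phi(z)\Pn m_{11}+o_p(n^{-1/2})$. Apply the central limit theorem. For the last claim take $\alpha\ne1/2$. \hfill$\square$

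REMARK 1. Turbatu displays her criterion as $P_{\theta_0}\{\rho_n(\alpha)<\alpha\}$. By Theorem 1 this probability tends to $1/2$ when $z^2Em_{11}^2>0$. The quantity expanded in her Lemmas 3 and 5, and in the proof of her Theorem 4, is the mean $E\rho_n(\alpha)$. We read her theorem in that sense, which is Definition 2.

\textbf{4. Higher order analysis for the score equations.}
Let $\hat V=-\Pn\nabla^2\log f_{\hat\theta}$ and $\hat\Omega=\Pn s_{\hat\theta}s_{\hat\theta}^T$, and put
\[
\ell(u)=\frac1n\log\frac{L(\hat\theta+u)}{L(\hat\theta)},\qquad
\tilde\ell(u)=\frac1n\log R_\gamma(\hat\theta+u),\qquad
A=\frac{(\hat V^{-1}\hat\Omega\hat V^{-1})_{11}}{(\hat V^{-1})_{11}}-1 .
\]
Let $Y$ consist of $\hat\theta$ and the averages $\Pn g_{\hat\theta}$, where $g_\theta$ runs over a sufficiently large finite list of monomials in the derivatives of $\log f_\theta$. Let $y_0$ consist of $\theta_0$ and the corresponding $Eg_{\theta_0}$. Appendix B defines events $\En$, with $P(\En^c)=O(n^{-N})$ for every $N$, on which $Y\to y_0$ uniformly. Statements on $\En$ hold for large $n$ with nonrandom constants. All remainders are uniform for $\alpha$ in compact subsets of $(0,1)$.

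LEMMA 2. Assume C.1--C.4. On $\En$, the functions $\ell$ and $\tilde\ell$ have bounded derivatives up to order six on $|u|\le n^{-1/4}$. They and their gradients vanish at $0$, where their Hessians are $-\hat V$ and $-\hat V\hat\Omega^{-1}\hat V$. Their Taylor coefficients at $0$, up to order five, are fixed smooth functions of $Y$. When these functions are evaluated at $y_0$, the Taylor polynomial of degree four of $\tilde\ell-\ell$ is
\begin{equation}\label{quartic}
\tfrac18\big\{E\,m[u]^2-\gamma^2E\,q[u]^2\big\}.
\end{equation}

\textit{Proof.} See Appendix B.

LEMMA 3. Assume C.1--C.4. On $\En$,
\[
\rho_n(\alpha)=\Phi\big(z\sqrt{1+A}\big)+\sum_{j=1}^3n^{-j/2}r_j(z,Y)+O(n^{-2}),
\]
where the $r_j$ are fixed smooth functions, $r_1$ and $r_3$ are even in $z$, and
\[
r_1(z,y_0)=0,\qquad r_2(z,y_0)=\phi(z)\Big\{\frac18S_m(z)-\frac{\gamma^2}8S_q(z)-\frac12\beta(\theta_0)z\Big\}.
\]

\textit{Proof.} See Appendix C.

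LEMMA 4. Assume C.1--C.4. If $r$ is smooth near $y_0$, then $E\{r(Y)1_{\En}\}=r(y_0)+O(n^{-1})$. Moreover $A=\Pn m_{11}+O_p(n^{-1})$, and
\[
E\big\{\Phi(z\sqrt{1+A})1_{\En}\big\}=\alpha+\frac{\phi(z)}n\Big\{\frac z2A_*-\frac{z+z^3}8Em_{11}^2\Big\}+O(n^{-2}),
\]
where
\[
A_*=-\frac12\sum_{a\ge1}E(m_{11}m_{aa})+E(m_{11}e_{11})+2\sum_{a>1}E(m_{1a}e_{1a}).
\]

\textit{Proof.} See Appendix C.

THEOREM 2. Assume C.1--C.4 and use the score equations. For every $\gamma\in\mathbb R$ and every $\beta$,
\begin{align}
E\rho_n(\alpha)&=\alpha+n^{-1}\phi(z)\Delta(z)+O(n^{-3/2}),\label{one}\\
E\{\rho_n(\alpha)-\rho_n(1-\alpha)\}&=2\alpha-1+2n^{-1}\phi(z)\Delta(z)+O(n^{-2}),\label{two}
\end{align}
where, whatever the prior,
\[
\Delta(z)=\Big\{b(\theta_0)-\frac12\beta(\theta_0)\Big\}z-\frac{\gamma^2}8S_q(z).
\]

\textit{Proof.} Since $0\le\rho_n\le1$, the complement of $\En$ is negligible. Take expectations in Lemma 3 and use Lemma 4. As $r_1(z,y_0)=0$, the terms $j=1$ and $j=3$ contribute $O(n^{-3/2})$. In (\ref{two}) they cancel exactly, because they are even in $z$. The other terms give $\alpha$, a remainder $O(n^{-2})$, and $\phi(z)/n$ times
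\[
\frac z2A_*-\frac{z+z^3}8Em_{11}^2+\frac18S_m(z)-\frac{\gamma^2}8S_q(z)-\frac12\beta(\theta_0)z .
\]
In the first three summands the coefficient of $Em_{11}^2$ is
\[
-\frac z4-\frac{z+z^3}8+\frac{z^3+3z}8=0 ,
\]
and for $a>1$ that of $E(m_{11}m_{aa})$ is $-z/4+z/4=0$. What remains of them is $b(\theta_0)z$, by (\ref{b}). Finally, $\Delta$ is odd. \hfill$\square$

THEOREM 3. Assume C.1--C.4 and use the score equations.
\begin{enumerate}
\item[(i)] For $\gamma=0$ and $\beta=2b$,
\begin{equation}\label{rates}
E\rho_n(\alpha)=\alpha+O(n^{-3/2}),\qquad E\{\rho_n(\alpha)-\rho_n(1-\alpha)\}=2\alpha-1+O(n^{-2}).
\end{equation}
\item[(ii)] In a one-parameter exponential family $b=0$. Hence Owen's posterior satisfies (\ref{rates}) with no correction.
\item[(iii)] Suppose that $s_1^2$ is not almost surely an affine function of $s$. If $\gamma\ne0$, then for every $\beta$ the error $E\rho_n(\alpha)-\alpha$ has exact order $n^{-1}$ at all but at most three levels $\alpha$.
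\end{enumerate}

\textit{Proof.} In (i), $\Delta=0$. In (ii), the second derivative of $\log f_\theta$ is affine in the sufficient statistic, hence in the score, so $e_{11}=0$. In (iii), $Eq_{11}^2>0$, so $\Delta$ is a polynomial of degree exactly three. \hfill$\square$

REMARK 2. Turbatu's Theorem 5 prefers $\gamma=0$ in exponential families on the basis of the variance of the quantile. Theorem 3 separates $\gamma=0$ from the other indices by the order of the coverage error, and does so in general models. For $d=1$, the hypothesis of (iii) only excludes scores that take two values.

\textbf{5. Accuracy of arbitrary order with additional equations.}
By Theorem 1, the score equations generally leave a total variation error of order at least $n^{-1/2}$. We now remove this limit by using more equations than parameters. In this section $\gamma=0$ and $\beta=0$, we write $R=R_0$, and we use the original coordinates.

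If $g$ is vector-valued with integral zero, then $g(x)/f_\theta(x)$ is an unbiased estimating function. The score has this form with $g=\nabla f_\theta$. The idea is to keep $g$ fixed while $\theta$ varies. The reweighting in the next proof is familiar from biased sampling (Vardi, 1985), and the construction is related to the dual likelihood of Mykland (1995).

LEMMA 5. Suppose that $\psi(x,\theta)=g(x)/f_\theta(x)$ and $\psi(x,\theta')=g(x)/f_{\theta'}(x)$ with the same $g$, and that $R(\theta')>0$. Put $Z=\sum_iw_i(\theta')f_\theta(x_i)/f_{\theta'}(x_i)$. Then
\[
\log\frac{R(\theta)}{L(\theta)}\ \ge\ \log\frac{R(\theta')}{L(\theta')}-n(Z-1).
\]

\textit{Proof.} The weights $w_i(\theta')f_\theta(x_i)/\{Zf_{\theta'}(x_i)\}$ satisfy the constraints at $\theta$. Hence $R(\theta)\ge Z^{-n}R(\theta')L(\theta)/L(\theta')$. Now use $\log Z\le Z-1$. \hfill$\square$

Fix an integer $k\ge2$ and $0<\delta<1/4$. Let $h$ be the integer power of two with $n^{-1/2+\delta}\le h<2n^{-1/2+\delta}$. For an offset $o\in\{0,1/2\}^d$, divide $\mathbb R^d$ into the cubes $h(j+o+[0,1)^d)$, $j\in\mathbb Z^d$. Let $\tau(\theta)$ be the centre of the cube containing $\theta$. With $\nu$ a multi-index, define for $\theta\in K$ and large $n$
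\begin{equation}\label{anch}
\psi(x,\theta)=\left(\frac{\partial^\nu f_\tau(x)\big|_{\tau=\tau(\theta)}}{f_\theta(x)}\right)_{1\le|\nu|\le k}.
\end{equation}
These equations are exactly unbiased, and their number $\binom{d+k}{k}-1$ does not grow with $n$. At the centre of a cube they are the score and the higher scores of Bhattacharyya (1946), which also generate the local mixture models of Marriott (2002).

THEOREM 4. Assume C.1--C.5 and use the equations (\ref{anch}). Then
\[
E\|\tilde\Pi-\Pi\|=O\big(n^{-k/2+(k+3)\delta}\big)
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The offset is $0$, and $\theta_0$ lies outside a Lebesgue null set that depends only on $d$ and $\delta$.
\item[(ii)] The point $\theta_0$ is arbitrary, and the offset maximizes the distance from $\hat\theta$ to the faces of the cubes.
\end{enumerate}

\textit{Proof.} See Appendix D.

Given $r>0$, take $k>2r$ and $\delta$ small. Then the posterior quantiles of every function of $\theta$, at every level, are $O(n^{-r})$ accurate, even in mean absolute error. In case (i) the equations depend on neither the data nor the prior. For smooth densities on an interval, the exceptional set can be avoided and the bound is uniform.

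THEOREM 5. Let the $f_\theta$ be Lebesgue densities on $[0,1]$, all bounded below by $f_*>0$. Suppose that each is within $\varepsilon_k$, in the supremum norm, of a polynomial of degree at most $k$, where $k\ge1$. Take $\psi_j(x,\theta)=P_j(x)/f_\theta(x)$ for $j=1,\dots,k$, with $P_j$ the Legendre polynomials on $[0,1]$. Then for every $n$, every $\theta_0$ and every proper prior,
\[
E\|\tilde\Pi-\Pi\|\le\frac{4n\varepsilon_k}{f_*}+17k^4\exp\Big(-\frac{nf_*}{17k^4}\Big).
\]
If $\varepsilon_k\le C\exp(-ck)$ for all $k$, then $k=\lceil n^{1/5}\rceil$ gives the bound $O\{\exp(-c'n^{1/5})\}$ for some $c'>0$.

\textit{Proof.} Divide $[0,1]$ into $17k^4$ equal intervals. The second term bounds the probability that one of them contains no observation. Suppose that all are occupied.

Let $p$ be in the span of $P_1,\dots,P_k$, with $\max|p|=1$. Markov's polynomial inequality gives $|p'|\le2k^2$, so $\int|p|\ge1/(4k^2)$. Since $\int p=0$, it follows that $\min p\le-1/(8k^2)$. Thus $p<0$ throughout an interval of the partition containing a minimizer, and some $p(x_i)$ is negative. By the separating hyperplane theorem, $0$ is interior to the convex hull of the vectors $(P_j(x_i))_{j\le k}$. So there are $u_i>0$ with $\sum_iu_iP_j(x_i)=0$ for all $j$. The weights $w_i\propto u_if_\theta(x_i)$ show that $R(\theta)>0$ for every $\theta$.

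Adding a constant to each approximating polynomial, we may give it integral one and error at most $2\varepsilon_k$. Then $f_\theta-f_{\theta'}$ is within $4\varepsilon_k$ of the span of the $P_j$. In Lemma 5 the constraints therefore give $|Z-1|\le4\varepsilon_k/f_*$. Hence $\log(R/L)$ has oscillation at most $\zeta=4n\varepsilon_k/f_*$. This implies $d\tilde\Pi/d\Pi\ge\exp(-\zeta)$, and so $\|\tilde\Pi-\Pi\|\le\zeta$. \hfill$\square$

By Bernstein's approximation theorem, $\varepsilon_k$ decays exponentially when the densities are analytic and uniformly bounded on a fixed complex neighbourhood of $[0,1]$.

REMARK 3. The equations of this section depend on $n$ and impose more of the model than the score does. We make no claim about their validity under misspecification. Nor do we claim that the remainders in Theorems 3--5 are sharp.

\textbf{6. Examples.}
We evaluate the function $\Delta$ of Theorem 2, with $\beta$ constant.

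EXAMPLE 1. Consider a one-parameter exponential family whose sufficient statistic has standardized moments $\alpha_3$ and $\alpha_4$. For $\beta=0$,
\[
\Delta(z)=-\frac{\gamma^2}8(\alpha_4-\alpha_3^2-1)(z^3+3z).
\]
The factor $\alpha_4-\alpha_3^2-1$ is $2$ for the normal mean and the Poisson model, and $4$ for the exponential distribution. In the normal location and exponential scale models with their invariant priors, $E\rho_n(\alpha)$ is also the frequentist coverage. In these two cases the $n^{-1}$ term can be read from the expansions of Fang and Mukerjee (2006) and Mukerjee (2008, Section 3), which likewise give zero for $\gamma=0$.

EXAMPLE 2. For $N_d(\theta,I)$ we have $e=0$ and $m_{1a}=s_1s_a$ for $a>1$. So $b=(d-1)/2$, and the likelihood $R_0^{1+(d-1)/n}$ attains (\ref{rates}).

EXAMPLE 3. In the logistic location model the score is uniform on $(-1,1)$. After standardization, $e_{11}=q_{11}/2$, $m_{11}=3q_{11}/2$ and $Eq_{11}^2=4/5$. So $b=3/10$, and $R_0^{1+3/(5n)}$ attains (\ref{rates}).

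EXAMPLE 4. Let $\theta_1$ be a normal mean with unknown variance. For a standardized observation $x$ we have $s_1=x$ and $s_2=(x^2-1)/\sqrt2$. Then $e=0$, $q_{11}=0$ and $q_{12}=(x^3-3x)/\sqrt2$, so
\[
\Delta(z)=\tfrac12\{3(1-\gamma^2)-\beta\}z .
\]
Here exponential tilting attains (\ref{rates}) with no correction, while Owen's likelihood needs $\beta=3$. The hypothesis of Theorem 3(iii) therefore cannot be dropped.

\textbf{7. Appendix.}
Part A lists the conditions, and Parts B--D contain the remaining proofs. The letters $c$ and $C$ denote positive constants that may change from line to line.

\textbf{A. Regularity conditions.}
\begin{enumerate}
\item[C.1.] $\Theta$ is open and convex. The densities $f_\theta(x)$, taken with respect to a measure $\mu$, are positive and $C^\infty$ in $\theta$. For each compact $K'\subset\Theta$ and all positive integers $J,p$, the envelope
\[
B(x)=1+\max_{1\le|\nu|\le J}\sup_{\theta\in K'}|\partial^\nu\log f_\theta(x)|
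\]
satisfies $\int B^p\sup_{K'}f_\theta\,d\mu<\infty$.
\item[C.2.] The information $I(\theta)$ is positive definite on $\Theta$.
\item[C.3.] The prior density has compact support $K\subset\Theta$, and is positive and $C^\infty$ near $\theta_0$.
\item[C.4.] $Es_\theta\ne0$ for $\theta\in K\setminus\{\theta_0\}$.
\item[C.5.] (Theorem 4 only.) The span of $\{\partial^\nu f_\theta:1\le|\nu|\le k\}$ in $L^1(\mu)$ has constant dimension for $\theta$ near $\theta_0$.
\end{enumerate}
Condition C.1 permits differentiation under the integral sign. In particular $H^\nu_\theta=\partial^\nu f_\theta/f_\theta$, which is a polynomial in the derivatives of $\log f_\theta$, has mean zero under $f_\theta$ for $|\nu|\ge1$. Condition C.5 holds whenever the derivatives in it are linearly independent at $\theta_0$. Regular minimal exponential families satisfy C.1, C.2, C.4 and C.5 at every $\theta_0$.

\textbf{B. Proof of LEMMA 2.}

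\textit{The events $\En$.} Let $K'\subset\Theta$ be a convex compact neighbourhood of $K$. For fixed $k$, the proofs use only finitely many polynomials in the derivatives of $\log f_\theta$. Let $\mathcal G$ consist of these and of $\log(f_\theta/f_{\theta_0})$. Choose $J,p\ge8$ so that the members of $\mathcal G$ and their gradients are bounded on $K'$ by $CB^p$. For a fixed $0<\epsilon\le1/20$, let $\En$ be the event that
\[
\max_iB(x_i)\le n^\epsilon,\qquad \Pn B^p\le1+EB^p,\qquad
\max_{g\in\mathcal G}\sup_{\theta\in K'}|\Pn g_\theta-Eg_\theta|\le n^{-1/2+\epsilon}.
\]
All moments of $B$ are finite. Rosenthal's inequality gives $E|\Pn g_\theta-Eg_\theta|^{2j}\le C_jn^{-j}$ uniformly in $\theta$, and the same bound for $B^p$. Apply Markov's inequality and a union bound over a net of $K'$ of mesh $1/n$, and interpolate with the Lipschitz constant $C(\Pn B^p+EB^p)$. This gives $P(\En^c)=O(n^{-N})$ for every $N$.

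On $\En$, the function $\Pn\log f_\theta$ is uniformly strongly concave on a fixed small ball about $\theta_0$. Condition C.4 implies that $f_\theta$ and $f_{\theta_0}$ define different laws for $\theta\in K\setminus\{\theta_0\}$. By compactness, $|Es_\theta|$ and $E\log(f_{\theta_0}/f_\theta)$ are bounded away from zero on the rest of $K$. Consequently, on $\En$ we have $\Pn s_{\hat\theta}=0$ and $|\hat\theta-\theta_0|\le C|\Pn s_{\theta_0}|\le Cn^{-1/2+\epsilon}$, and for all $\theta\in K$,
\begin{equation}\label{glob}
|\Pn s_\theta|\ge c|\theta-\hat\theta|,\qquad L(\theta)\le L(\hat\theta)\exp(-cn|\theta-\hat\theta|^2).
\end{equation}
These facts do not use the standardization of $I(\theta_0)$.

\textit{Smoothness.} The claims about $\ell$ alone are immediate. Let $G(y)=\{1+(\gamma+1)y\}^{-1/(\gamma+1)}$, with $G(y)=\exp(-y)$ for $\gamma=-1$. Then
\begin{equation}\label{G}
G(y)=1-y+\frac{\gamma+2}2y^2+O(y^3),\qquad \frac1{G(y)}=1+y-\frac\gamma2y^2+O(y^3).
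\end{equation}
Put $\Psi_u=(1,s_{\hat\theta+u}^T)^T$ and $\iota=(1,0,\dots,0)^T$. Consider the equation
\begin{equation}\label{dual}
\mathcal H(\eta,u):=\Pn\{G(\eta^T\Psi_u)\Psi_u\}-\iota=0,\qquad\eta\in\mathbb R^{d+1}.
\end{equation}
For $|\eta|\le cn^{-\epsilon}$ and $|u|\le c$, every argument of $G$ lies in a fixed compact interval on which $G$ is smooth and positive. There the derivatives of $\mathcal H$ and of $\Pn\log G(\eta^T\Psi_u)$, up to order six, are bounded by $C\Pn B^p\le C$. Also $\mathcal H(0,0)=0$, and $-\partial_\eta\mathcal H(0,0)=\Pn\Psi_0\Psi_0^T$ tends to the identity.

For $|u|\le n^{-1/4}$, the map $\eta\mapsto\eta+\mathcal H(\eta,u)$ is therefore a contraction of a ball of radius $Cn^{-1/4}$. Its fixed point $\eta(u)$ solves (\ref{dual}), vanishes at $0$, and has bounded derivatives up to order six by implicit differentiation. The weights $w_i=n^{-1}G\{\eta(u)^T\Psi_u(x_i)\}$ are positive and feasible, and they satisfy the Lagrange conditions of the strictly convex problem in Section 2. They are thus the Cressie--Read weights, and $\tilde\ell(u)=\Pn\log G\{\eta(u)^T\Psi_u\}$.

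The first-order part of (\ref{dual}) gives $nw_i-1$ the linear term $u^T\hat V\hat\Omega^{-1}s_{\hat\theta}(x_i)$. Since $\sum_i(nw_i-1)=0$, the expansion of $\tilde\ell$ begins with $-\frac12u^T\hat V\hat\Omega^{-1}\hat Vu$. Equating powers of $u$ in (\ref{dual}) expresses each further coefficient as a polynomial in the entries of $(\Pn\Psi_0\Psi_0^T)^{-1}$ and of $Y$.

\textit{The value at $y_0$.} Evaluating these coefficients at $y_0$ amounts to solving (\ref{dual}) in formal power series in $u$, with $(\Pn,\hat\theta)$ replaced by $(E,\theta_0)$. The rest of this proof concerns such series, with $E$ applied to each coefficient; no convergence is needed.

Put $y=\eta(u)^T\Psi_u$ and $\omega=G(y)$. Let $\Lambda$ be the Taylor series of $f_{\theta_0+u}/f_{\theta_0}$, and let $D=\omega-\Lambda$. The derivatives of $f_\theta$ integrate to zero, so $E(\Lambda\Psi_u)=\iota$. Hence
\begin{equation}\label{orth}
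E(D\Psi_u)=0 .
\end{equation}
The linear term of $\eta(u)$ is $(0,-u^T)^T$. So the linear term of $-y$ is $u^Ts$, and its quadratic term is $(\nabla^2\log f)[u]$ plus a linear combination of $1,s_1,\dots,s_d$. In particular $D$ has no constant or linear term. By (\ref{orth}), its quadratic term satisfies $D_2=D_2^\perp$. Using (\ref{G}),
\[
D_2=e[u]+\frac{\gamma+2}2q[u]-\frac12m[u]=\frac12\big(m[u]+\gamma q[u]\big).
\]
Equation (\ref{orth}) also gives $E\{D(1+y)\}=0$. Therefore, modulo terms of degree at least five,
\begin{align*}
E\log\omega-E\log\Lambda&=-E\log(1-D/\omega)=E(D/\omega)+\tfrac12ED_2^2\\
&=-\tfrac\gamma2E\big(D_2\,q[u]\big)+\tfrac12ED_2^2
=\tfrac18\big\{Em[u]^2-\gamma^2Eq[u]^2\big\}.
\end{align*}
This is (\ref{quartic}). \hfill$\square$

\textbf{C. Proofs of LEMMAS 3 and 4.}

\textit{Proof of Lemma 3.} Work on $\En$ and put $t=\sqrt n\,u=\sqrt n(\theta-\hat\theta)$. Lemma 1 with $g=s_\theta$, together with (\ref{glob}), gives $R_\gamma(\theta)\le\exp(-cn^{-2\epsilon}|t|^2)$ on $K$. Also $1+\beta/n\ge1/2$ on $K$. By Lemma 2, the integrals of $\pi L/L(\hat\theta)$ and $\pi R_\gamma^{1+\beta/n}$ are at least $cn^{-d/2}$. So both posteriors give mass $O(n^{-N})$, for every $N$, to the region $|t|>n^{2\epsilon}$.

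On $|t|\le n^{2\epsilon}$ their densities are proportional to $\exp(n\ell+\xi)$ and $\exp(n\tilde\ell+\tilde\xi)$, where
\[
\xi(u)=\log\{\pi(\hat\theta+u)/\pi(\hat\theta)\},\qquad \tilde\xi(u)=\xi(u)+\beta(\hat\theta+u)\tilde\ell(u).
\]
By Taylor's theorem,
\[
n\ell+\xi=-\tfrac12t^T\hat Vt+\sum_{j=1}^3n^{-j/2}p_j(t)+O\{n^{-2}(1+|t|^6)\}.
\]
Here $p_j$ is a sum of homogeneous polynomials of degrees $j$ and $j+2$, with coefficients smooth in $Y$. Since $n^{-1/2}|t|^3\le1$, the exponential of the non-Gaussian part can be expanded through order $n^{-3/2}$ with remainder $O\{n^{-2}(1+|t|^{12})\}$. After integration and normalization, uniformly in $v$,
\[
\Pi(t_1\le v)=\Phi(v/\sigma)+\sum_{j=1}^3n^{-j/2}F_j(v,Y)+O(n^{-2}),\qquad \sigma^2=(\hat V^{-1})_{11}.
\]
The function $F_j$ is the integral up to $v$ of a function of parity $(-1)^j$ with total integral zero. Hence $F_j(-v,Y)=(-1)^{j+1}F_j(v,Y)$. The same statements hold for $\tilde\Pi$, with $\tilde p_j$, $\tilde F_j$ and $\tilde\sigma^2=(1+A)\sigma^2$.

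Write $F(v;\lambda)$ and $\tilde F(v;\lambda)$ for the two truncated expansions, with a variable $\lambda$ in place of $n^{-1/2}$. Then $F(-v;-\lambda)=1-F(v;\lambda)$, and likewise for $\tilde F$. For $v$ in a compact set and $\lambda$ small, $\partial_v\tilde F$ is bounded away from zero. So $\tilde F(v;\lambda)=\Phi(z)$ has a unique solution $v(z,\lambda,Y)$ near $\tilde\sigma z$, which is smooth, and
\[
\sqrt n(\tilde\theta_1^\alpha-\hat\theta_1)=v(z,n^{-1/2},Y)+O(n^{-2}).
\]
By uniqueness, $v(-z,-\lambda,Y)=-v(z,\lambda,Y)$. Expanding $F\{v(z,\lambda,Y);\lambda\}$ in $\lambda$ gives the asserted expansion, and shows that $r_1$ and $r_3$ are even.

Now set $Y=y_0$. By Lemma 2, both Gaussian factors are standard, $\tilde p_1=p_1$, and $\tilde p_2-p_2$ equals
\[
\chi(t)=\tfrac18\{Em[t]^2-\gamma^2Eq[t]^2\}-\tfrac12\beta(\theta_0)|t|^2 .
\]
Thus $\tilde F_1=F_1$ and $r_1(z,y_0)=0$. With $\mathcal N$ a standard normal vector,
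\[
r_2(z,y_0)=(F_2-\tilde F_2)(z,y_0)=-\operatorname{Cov}\{1(\mathcal N_1\le z),\chi(\mathcal N)\}.
\]
For a symmetric array $g$, the average of $g[\mathcal N]^2$ over $\mathcal N_2,\dots,\mathcal N_d$ is
\[
g_{11}^2\mathcal N_1^4+\mathcal N_1^2\sum_{a>1}(2g_{11}g_{aa}+4g_{1a}^2)+\text{a term free of }\mathcal N_1 .
\]
The covariances of $1(\mathcal N_1\le z)$ with $\mathcal N_1^2$ and $\mathcal N_1^4$ are $-z\phi(z)$ and $-(z^3+3z)\phi(z)$. This gives the formula for $r_2$. \hfill$\square$

\textit{Proof of Lemma 4.} Let $U$ collect the centred averages $(\Pn-E)\partial^\nu g_{\theta_0}$ with $|\nu|\le3$, for the score and for all $g$ entering $Y$. Put $v=\hat\theta-\theta_0$. On $\En$ we have $|v|\le C|U|=o(1)$, and
\begin{equation}\label{tay}
\Pn g_{\hat\theta}=\sum_{|\nu|\le3}\frac{v^\nu}{\nu!}\Pn\partial^\nu g_{\theta_0}+O(|U|^4).
\end{equation}
For the score, (\ref{tay}) says that $v$ equals $\Pn s$, plus a polynomial in $(U,v)$ whose terms have degree at least two, plus $O(|U|^4)$. Repeated substitution shows that $v$, then $Y$, and then $r(Y)$ equal fixed cubic polynomials in $U$ up to $O(|U|^4)$.

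The linear terms have mean zero. The quadratic terms have mean equal to a constant divided by $n$. The cubic terms and $|U|^4$ have mean $O(n^{-2})$. By the Cauchy--Schwarz inequality, restricting to $\En$ changes these means by $O(n^{-N})$. Hence
\begin{equation}\label{delta}
E\{r(Y)1_{\En}\}=r(y_0)+r_*/n+O(n^{-2})
\end{equation}
for a constant $r_*$. Since $E|U|^3=O(n^{-3/2})$, this constant can be computed from any quadratic expansion with remainder $O(|U|^3)$.

Write $H_{ab,\theta}=\partial_a\partial_bf_\theta/f_\theta$ and $\bar H=\hat\Omega-\hat V$, so that $\bar H_{ab}=\Pn H_{ab,\hat\theta}$. Fix $a,b$ and put
\[
g_\theta=H_{ab,\theta}-\sum_jE(H_{ab,\theta_0}s_j)\,\partial_j\log f_\theta .
\]
Then $g_{\theta_0}=m_{ab}$ and $\Pn g_{\hat\theta}=\bar H_{ab}$. Also $\int g_\theta f_\theta\,d\mu=0$ for every $\theta$. Differentiating this identity once and twice at $\theta_0$ gives
\[
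E\partial_jg=0,\qquad E\partial_j^2g+2E(s_j\partial_jg)=-E(m_{ab}m_{jj}).
\]
By (\ref{tay}) and $v=\Pn s+O(|U|^2)$,
\[
\bar H_{ab}=\Pn m_{ab}+\sum_j(\Pn s_j)(\Pn\partial_jg)+\frac12\sum_{j,l}(\Pn s_j)(\Pn s_l)E\partial_j\partial_lg+O(|U|^3).
\]
The quadratic terms here have mean $-(2n)^{-1}\sum_jE(m_{ab}m_{jj})$.

Next let $W$ be $\hat V$ minus the identity. The linear term of $W_{ab}$ is $-\Pn e_{ab}$ plus a linear combination of the $\Pn s_j$, and the latter are uncorrelated with every $\Pn m_{ab}$. Expanding the inverses in $A=(\hat V^{-1}\bar H\hat V^{-1})_{11}/(\hat V^{-1})_{11}$ gives
\[
A=\bar H_{11}-W_{11}\bar H_{11}-2\sum_{a>1}W_{1a}\bar H_{1a}+O(|U|^3).
\]
So the linear term of $A$ is $\Pn m_{11}$, and its quadratic terms have mean $A_*/n$. Finally,
\[
\Phi(z\sqrt{1+A})=\alpha+\phi(z)\Big\{\frac z2A-\frac{z+z^3}8A^2\Big\}+O(|A|^3),
\]
and (\ref{delta}) completes the proof. \hfill$\square$

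\textbf{D. Proof of THEOREM 4.}
We may assume that $(k+3)\delta<k/2$, since otherwise the bound is trivial. Let $Q$ be the cube containing $\theta_0$, and let $\tau$ be its centre. We first check that, on $\En$ and for large $n$,
\begin{equation}\label{dist}
\operatorname{dist}(\theta_0,\partial Q)\ge n^{-1/2+\delta/2}.
\end{equation}
In case (i), exclude the points that have a coordinate within $2^{-j(1+\delta)}$ of $2^{-j}\mathbb Z$ for infinitely many $j\ge1$. They form a null set by the Borel--Cantelli lemma. For all other points (\ref{dist}) holds, because $h^{1+\delta}\ge n^{-1/2+\delta/2}$. In case (ii), $\hat\theta$ is at least $h/4$ from all faces, and (\ref{dist}) follows when $\epsilon<\delta/2$.

The remaining argument is deterministic on $\En$. Write $X\lesssim X'$ for $X\le Cn^{C'\epsilon}X'$, with $C'$ independent of $\epsilon$. We take $\epsilon$ small enough in terms of $k$ and $\delta$. If $\theta$ and $\theta'$ lie in one cube that meets $K$, then $|\log\{f_\theta(x_i)/f_{\theta'}(x_i)\}|\le Chn^\epsilon$. Hence
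\[
|\partial^\nu f_\theta(x_i)|/f_{\theta'}(x_i)\lesssim1\qquad(|\nu|\le k+2).
\]
This bounds all the Taylor remainders below.

\textit{Step 1: the value at $\theta_0$.} Choose a basis among the $\partial^\nu f_{\theta_0}$, $1\le|\nu|\le k$. By continuity of the Gram matrix of the $H^\nu_\theta$ under $f_\theta$, and by C.5, the same indices give a basis at $\tau$. Almost surely it is enough to impose the constraints with these indices. Let $\psi_i$ be the corresponding subvector of $\psi(x_i,\theta_0)$, with sample mean $\bar\psi$ and sample covariance $\hat S$ (divisor $n$). At the sample points, with $1_a$ the $a$th unit multi-index,
\[
\Big|\frac{\partial^\nu f_\tau}{f_{\theta_0}}-H^\nu_{\theta_0}-\sum_a(\tau-\theta_0)_aH^{\nu+1_a}_{\theta_0}\Big|\lesssim h^2 .
\]
As $h^2\le n^{-1/2}$, we get $|\bar\psi|\lesssim n^{-1/2}$. Also $\hat S$ tends to a positive definite matrix. The weights given by $nw_i=1-\bar\psi^T\hat S^{-1}(\psi_i-\bar\psi)$ satisfy the constraints, and $|nw_i-1|\lesssim n^{-1/2}$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
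\begin{equation}\label{R0}
-\log R(\theta_0)\le\sum_i(nw_i-1)^2\lesssim1 .
\end{equation}

\textit{Step 2: comparison on $Q$.} Let $\theta,\theta'\in Q$, and suppose that $-\log R(\theta')\lesssim nh^2$. Put $a_\nu=\{(\theta-\tau)^\nu-(\theta'-\tau)^\nu\}/\nu!$. Expansion about $\tau$ gives, at the sample points,
\[
\Big|\frac{f_\theta}{f_{\theta'}}-1-\sum_{1\le|\nu|\le k+1}a_\nu\frac{\partial^\nu f_\tau}{f_{\theta'}}\Big|\lesssim h^{k+2}.
\]
Average with the weights $w_i(\theta')$. The terms with $|\nu|\le k$ vanish by the constraints. For $|\nu|=k+1$ we have $|a_\nu|\le Ch^{k+1}$ and $|\partial^\nu f_\tau/f_{\theta'}-H^\nu_{\theta_0}|\lesssim h$. Moreover $|\Pn H^\nu_{\theta_0}|\lesssim n^{-1/2}$, so Lemma 1 gives $|\sum_iw_i(\theta')H^\nu_{\theta_0}(x_i)|\lesssim h$. Hence $|Z-1|\lesssim h^{k+2}$ in Lemma 5.

By (\ref{R0}), this applies with $\theta'=\theta_0$. On $Q$ we have $|\log\{L(\theta)/L(\theta_0)\}|\le Cnh^2$, so Lemma 5 shows that $-\log R(\theta)\lesssim nh^2$ throughout $Q$. We may therefore exchange the roles of $\theta$ and $\theta_0$, and conclude that
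\begin{equation}\label{osc}
\zeta:=\sup_{\theta\in Q}\Big|\log\frac{R(\theta)}{L(\theta)}-\log\frac{R(\theta_0)}{L(\theta_0)}\Big|\lesssim nh^{k+2}.
\end{equation}
For small $\epsilon$ this gives $\zeta=O(n^{-k/2+(k+3)\delta})$. The two posteriors conditioned on $Q$ are within $2\zeta$ in total variation.

\textit{Step 3: the mass outside $Q$.} Let $\theta\in K\setminus Q$. By (\ref{dist}), $|\theta-\hat\theta|\ge\frac12n^{-1/2+\delta/2}$. Suppose that $R(\theta)>0$. Expanding $\nabla f_\theta$ to degree $k-1$ about $\tau(\theta)$ and using the constraints gives $|\sum_iw_i(\theta)s_\theta(x_i)|\lesssim h^k$. For small $\epsilon$ this is at most $n^{-1/2}$, since $k\ge2$ and $\delta<1/4$. Lemma 1 and (\ref{glob}) now yield, on $K\setminus Q$,
\[
R(\theta)\le\exp(-cn^{\delta-2\epsilon}),\qquad L(\theta)\le L(\hat\theta)\exp(-cn^\delta).
\]
The ball of radius $n^{-1/2}$ about $\hat\theta$ lies in $Q$, so $\int_Q\pi L\ge cn^{-d/2}L(\hat\theta)$. By (\ref{R0}), (\ref{osc}) and $L(\hat\theta)\ge L(\theta_0)$,
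\[
\int_Q\pi R\ge cn^{-d/2}\exp(-Cn^{C'\epsilon}).
\]
When $(C'+2)\epsilon<\delta$, both posteriors therefore give mass $O(n^{-N})$ to the complement of $Q$, for every $N$. Together with Step 2 and $P(\En^c)=O(n^{-N})$, this proves the theorem. \hfill$\square$

\end{document}
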